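# Root-n Off-Policy Evaluation for Confounded POMDPs with Ill-Posed Proxies: A log log n Threshold for the Length of Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation (OPE) in episodic, confounded partially observable Markov decision processes (POMDPs). The hidden state may be continuous, and it is measured by a proxy with an unknown noise law. Existing non-parametric bounds inherit the ill-posedness of the proxy and can be logarithmic in the number $n$ of trajectories. We determine how much intervention removes this loss.

Suppose that the target policy overrides the behavior policy for $k$ consecutive steps of each trajectory. If the one-step transition ill-posedness has Hölder exponent $\theta$, the minimax error is $n^{-1/2+\Theta(e^{-k/c_\theta})}$ up to a polynomial in the horizon, where $c_\theta=1/\log(1+\theta)-1/\log(1-\theta)$. The root-$n$ rate therefore sets in at $k=c_\theta\log\log n$, however long the horizon is. Under independent randomization, which includes ordinary unconfounded OPE, the minimax error is $n^{-1/2}$ times an explicit power of $\log n$. For Gaussian proxy noise and $s$-smooth transitions, the critical length is $\log n/(s\log\log n)$, and the error is still $n^{-1/2+o(1)}$. One convex program attains these rates and returns a finite-sample confidence interval. It requires no bridge function, closedness condition, mixing condition or model class.

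## 1 Introduction

Logged sequential data rarely contain everything that the decision maker knew. A confounded POMDP models this through a hidden state that drives both the dynamics and the behavior policy. OPE remains possible when noisy measurements of the hidden state, called proxies, are recorded. With continuous states, however, undoing the noise is an ill-posed inverse problem.

Miao, Qi and Zhang (2022) gave the first non-parametric finite-sample analysis of this problem. Their bound is polynomial in the horizon $T$ provided that a product of *one-step transition ill-posedness* constants stays bounded. It is also slowed by the ill-posedness of each step, down to a power of $1/\log n$ in the severe case. They concluded that the rate conditions behind root-$n$ inference can fail.

What, then, does it take to evaluate a long-horizon policy at the root-$n$ rate from an ill-posed proxy? Running the policy for all $T$ steps is enough, but OPE is meant to avoid this. Randomizing the actions removes the confounding, but importance sampling then has variance exponential in $T$.

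We show that very short interventions suffice, and we find how short they can be. We measure transition ill-posedness by a modulus $\omega$, which tends to zero whenever the transitions are compact and the proxy is injective. The table gives the minimax errors for long horizons, up to polynomial factors in $T$. Here $\kappa$ bounds the one-step importance ratio.

| Modulus $\omega(\delta)$ | Critical length $k_n$ | Block of $k$ overrides | Independent overrides |
|---|---|---|---|
| Mild: $L\delta^\theta$ | $c_\theta\log\log n$ | $n^{-1/2+\Theta(e^{-k/c_\theta})}$ | $n^{-1/2}(\log n)^{(c_\theta\log\kappa)/2}$ |
| Severe: $L\log^{-\gamma}(e/\delta)$ | $\dfrac{\log n}{2\gamma\log\log n}$ | $n^{-\min(k/k_n,1)/2+o(1)}$ | $n^{-1/2}\kappa^{(1/2+o(1))k_n}$ |

The paper makes three contributions. First, we replace bridge functions, which need not exist, by a decomposition of the target state law into short signed weights. Its error can be bounded from the data, which gives a convex estimator and a confidence interval. Second, we prove the upper and lower bounds in the table. The lower bounds for blocks apply to every adaptive design with at most $k$ consecutive overrides. Third, we obtain a nearly root-$n$ guarantee for offline optimization over history-dependent policies.

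## 2 Related Work

Proxy methods for confounded POMDPs were developed by Tennenholtz et al. (2020), Shi et al. (2022), Miao et al. (2022) and Bennett and Kallus (2024). They use observational data only, and they assume exact solutions of linear or integral equations. Bennett et al. (2023) obtain root-$n$ inference for such problems under further source conditions. Our data are stronger, because they contain overrides. In return we need only one proxy and no exact solution.

For unconfounded POMDPs, Uehara et al. (2023) assume that future-dependent value functions exist. Zhang and Jiang (2024, 2025) prove polynomial bounds for finite hidden spaces under belief and outcome coverage, which are bounded-inverse conditions. Zhu and Lu (2026) use coverings of the belief space under stability assumptions. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds under history-dependent logging.

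The closest estimator is that of Hu and Wager (2023), who apply importance weights over short windows. Under mixing time $t_0$ they obtain the minimax exponent $1/(2+t_0\log\kappa)$. We show that an injective proxy and smooth transitions raise the exponent to $1/2$ without mixing.

Work on long-term effects of short experiments assumes surrogacy (Athey et al., 2019), an observed Markov state (Tran et al., 2024) or bridge functions (Imbens et al., 2025). To our knowledge, the dependence of the required experiment length on ill-posedness has not been determined before.

Several of our ingredients are borrowed. Inequality (11) is of the classical Ehrling and Doeblin–Fortet type, and its proof is Tikhonov regularization. Working with short impulse responses is the idea of system level synthesis (Wang et al., 2019). Minimizing a bound on bias plus noise follows Donoho (1994); see also the value intervals of Jiang and Huang (2020). Our hard instances are partly visible versions of the combination lock (Krishnamurthy et al., 2016). Policy selection uses pessimism (Jin et al., 2021).

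## 3 Preliminaries and Notations

A trajectory is $(X_t,W_t,A_t,R_t)_{t=1}^T$ with $T\ge2$. The state $X_t$ lies in a standard Borel space. It is hidden except for a function $S_t=S(X_t)$. Given the past, the variables are generated as follows.

- The proxy $W_t$ is drawn from a kernel of $X_t$. It may include a copy of $S_t$.
- Unless it is overridden, the action $A_t$ is drawn from a behavior policy $\pi^b_t(\cdot\mid X_t)$ on a finite set $\mathcal A$.
- The reward $R_t\in[-1,1]$ is drawn from a kernel of $(X_t,W_t,A_t)$.
- The next state is drawn from $P_t(\cdot\mid X_t,A_t)$.

All these kernels are unknown and may vary with $t$. The target policy is $\pi_t(\cdot\mid S_t)$, and its value is $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$.

**Designs.** We observe $n$ independent copies of $(S_t,W_t,Z_t,A_t,R_t)_{t\le T}$, where $Z_t=1$ marks an override. Fix a window length $m\ge0$, and let $i\le j\le \min(i+m,T)$.

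*Design B (one block).* An independent time $\tau$ is uniform on $\{1,\dots,T\}$, and the actions at times $\tau\le t<\tau+k$ follow $\pi$. Let $\mu_t$ be the law of $X_t$ under $\pi^b$. Put
$$m=k-1,\qquad \rho_{ij}=T\,1\{\tau=i\},\qquad M=T.$$

*Design I (independent overrides).* The $Z_t$ are independent Bernoulli$(p)$ variables. When $Z_t=1$, the action follows a known policy $\pi^0_t(\cdot\mid S_t)$ with $\pi_t\le\kappa p\pi_t^0$. The case $p=1$ is unconfounded OPE. Let $\mu_t$ be the law of $X_t$ in the data. Put
$$\rho_{ij}=\prod_{t=i}^j\frac{Z_t\,\pi_t(A_t\mid S_t)}{p\,\pi^0_t(A_t\mid S_t)},\qquad M=\kappa^{m+1}.$$

In both designs $0\le\rho_{ij}\le M$ and $\mathbb E\rho_{ij}=1$. After weighting by $\rho_{ij}$, the segment from time $i$ to time $j$ starts from $\mu_i$ and follows $\pi$.

**Operators.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space of functions of the proxy, with a measurable feature map satisfying $\|\phi\|\le1$. We assume that the constant function $\mathbf 1$ lies in $\mathcal H$ with norm at most 2. Averaging the kernel with the constant 1 ensures this. Define
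$$B_tf=\mathbb E[f(W_t)\mid X_t=\cdot\,],\qquad K_tg=\mathbb E^\pi[g(X_{t+1})\mid X_t=\cdot\,].$$
The map $B_t:\mathcal H\to L^2(\mu_t)$ has norm at most 1. We regard $K_t$ as a map from $L^2(\mu_{t+1})$ to $L^2(\mu_t)$.

**Assumption 1 (State coverage).** Under $\pi$, the law of $X_t$ has a density $w_t$ with respect to $\mu_t$, and $\|w_t\|\le C_\pi$ for all $t$.

**Assumption 2 (Modulus of transition ill-posedness).** For a known function $\omega$, all $t<T$, all bounded measurable $g$ and all $\delta\in(0,1]$,
$$\|K_tg\|^2\le\omega(\delta)^2\big(\|g\|^2+\delta^{-2}\|B_{t+1}^*g\|^2\big).\tag{1}$$

In words, one transition damps any function that the proxy barely sees. Miao et al. (2022) bound a ratio analogous to $\|K_tg\|/\|B_{t+1}^*g\|$, together with its product over time. Assumption 2 allows this ratio to be unbounded at every step.

By (1), $K_t$ is bounded. We write $F_t=K_t^*$, so that $w_1=1$ and $w_{t+1}=F_tw_t$.

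For $L\ge1$, we call $\omega(\delta)=L\delta^\theta$ with $0<\theta<1$ the *mild* case, and $\omega(\delta)=L\log^{-\gamma}(e/\delta)$ with $\gamma>0$ the *severe* case.

**Proposition 3.1.**

(a) If every $K_t$ is compact and every $B^*_{t+1}$ is injective, then (1) holds for some $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$.

(b) Consider the following *smooth model*. The state lies in the torus $\mathbb T^d$, and $W_t=X_t+\xi_t$ with independent noise. Every transition density has Hölder $C^s$ norm at most $H$ as a function of the next state. Every $\mu_t$ has density at least $1/H$. Take $\mathcal H$ to be a Sobolev space of order $\alpha>d/2$. Then Assumption 1 holds with $C_\pi=H$, and Assumption 2 holds as follows.

- If the Fourier coefficients of the noise satisfy $|\hat\xi_j|\gtrsim(1+|j|)^{-\beta}$ and $s<\alpha+\beta$, the mild case holds with $\theta=s/(\alpha+\beta)$.
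- If the noise is Gaussian with fixed variance, the severe case holds with $\gamma=s/2$.

The transition densities in (b) may vanish on large sets, so the hidden chain need not mix.

*Notations.* Norms and inner products are those of the relevant Hilbert space, and $\mathbb E_n$ is the sample mean. Constants hidden by $\lesssim$ may depend on $\omega$, $\kappa$, $\mathcal H$ and the parameters of the smooth model. They never depend on $n$, $T$, $k$, $m$, $C_\pi$ or the confidence level. Functions and operators indexed by a time later than $T$ are zero, and $F_T=0$.

## 4 Identification Results

Short windows need not determine $\mathcal V(\pi)$ exactly. We show that they determine it up to an error with an observable bound.

For $i<j\le i+m$, the following moments are observable:
$$G_{ij}=\mathbb E[\rho_{ij}\,\phi(W_j)\otimes\phi(W_i)],\qquad g_{ij}=\mathbb E[\rho_{ij}R_j\,\phi(W_i)].$$
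Let $r_t=\mathbb E^\pi[R_t\mid X_t=\cdot\,]$. Under $\pi$, the proxy $W_i$ is independent of later states given $X_i$. Hence
$$G_{ij}=B_j^*F_{j-1}\cdots F_iB_i,\qquad \langle g_{ij},f\rangle=\langle r_j,F_{j-1}\cdots F_iB_if\rangle.\tag{2}$$

Consider an array $f=(f_{t,j})$ of elements of $\mathcal H$, with $1\le t\le T$ and $0\le j\le m$. The entry $f_{t,j}$ acts at time $t+j$ and is zero if $t+j>T$. We call row $t$ a *pulse*. It is a signed weight that starts at time $t$, moves under $\pi$, and receives a correction at each step. Its hidden densities are
$$x_{t,0}=B_tf_{t,0},\qquad \bar x_{t,j}=F_{t+j-1}x_{t,j-1},\qquad x_{t,j}=\bar x_{t,j}+B_{t+j}f_{t,j}.$$
By (2), the following three quantities are observable:
$$y_{t,j}=B_{t+j}^*\bar x_{t,j}=\sum_{i<j}G_{t+i,t+j}f_{t,i},\qquad d_t=\sum_{j=0}^{\min(m,t-1)}f_{t-j,j}-1\{t=1\}\mathbf 1,$$
$$\mathcal V(f)=\mathbb E[\rho_{11}R_1]+\sum_t\sum_{0\le i<j\le m}\langle g_{t+i,t+j},f_{t,i}\rangle.$$
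Here $y_{t,j}$ is what the proxy sees of a pulse, and $d_t$ is the net correction made at time $t$.

Choose thresholds $\delta'_1,\dots,\delta'_m\in(0,1]$, and put
$$b_j=\prod_{l=j+1}^m\omega(\delta'_l),\qquad z_j=b_j/\delta'_j,\qquad \bar z=1+\sum_{j=1}^mz_j.$$

**Proposition 4.1 (Observable error bound).** Under Assumption 2, every array satisfies
$$|\mathcal V(\pi)-\mathcal V(f)|\le T\sum_t\Big\{\|d_t\|+\sum_{j=0}^mb_j\|f_{t,j}\|+\sum_{j=1}^mz_j\|y_{t,j}\|\Big\}.$$

The next result supplies an array for which this bound is small. Choose a second sequence $\delta_1,\delta_2,\ldots\in(0,1]$ with $\omega(\delta_j)\le1/3$, and put
$$u_j=\delta_j^{-1}\prod_{l=1}^j\omega(\delta_l)\quad(j\ge1),\qquad u_0=1+\sum_{j\ge1}u_j.$$

**Theorem 4.1 (Existence of short pulses).** Under Assumptions 1 and 2, there is an array such that, for all $t$ and $j$,
$$\|f_{t,j}\|\le2C_\pi u_j,\qquad \|y_{t,j}\|\le4C_\pi u_j,\qquad \|d_t\|\le2C_\pi\sum_{l>m}u_l.$$

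None of these bounds grows with $t$. This is why no product of constants over the horizon appears.

## 5 Estimation

Fix $\zeta\in(0,1)$, and set
$$\ell=\log(2T^2/\zeta),\qquad \Delta=4\sqrt{M\ell/n}.$$
We assume $M\ell\le n$. Otherwise the upper bounds below already hold for the estimator 0.

Replacing $\mathbb E$ by $\mathbb E_n$ in Section 4 gives $\hat y_{t,j}$ and $\hat{\mathcal V}(f)$.

**Algorithm 1.**

1. Compute the sample versions of $G_{ij}$ and $g_{ij}$ for $i<j\le i+m$.
2. Find an array $\hat f$ that minimizes
$$\hat{\mathcal E}(f)=\Delta+T\sum_t\Big\{\|d_t\|+\sum_{j=0}^m(b_j+\bar z\Delta)\|f_{t,j}\|+\sum_{j=1}^mz_j\|\hat y_{t,j}\|\Big\}.$$
3. Output $\hat{\mathcal V}=\hat{\mathcal V}(\hat f)$ and the radius $\hat{\mathcal E}=\hat{\mathcal E}(\hat f)$.

Projecting every entry onto the span of $\mathbf 1$ and the observed features does not increase the objective. Step 2 is therefore a second-order cone program of size polynomial in $n$ and $T$.

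## 6 Theoretical Results

**1. Finite-sample bounds.**

**Theorem 6.1.** Under Assumption 2, with probability at least $1-\zeta$, we have $|\hat{\mathcal V}-\mathcal V(\pi)|\le\hat{\mathcal E}$. If Assumption 1 also holds, then on the same event
$$\hat{\mathcal E}\le9C_\pi T^2\Big\{u_0\bar z\Delta+u_0b_0+\sum_{j=1}^mu_jz_j+\sum_{j>m}u_j\Big\}.\tag{3}$$

The confidence interval is thus valid even when state coverage fails. For the mild case, define
$$q_1=\frac1{1-\theta},\qquad q_2=1+\theta,\qquad c_\theta=\frac1{\log q_1}+\frac1{\log q_2}.$$

**Corollary 6.1.** Under Assumptions 1 and 2, suitable thresholds give the following bounds on the event of Theorem 6.1.

(a) If $\omega(\delta)\le1/3$, then $\hat{\mathcal E}\lesssim C_\pi T^2\delta^{-2}\{\Delta+(m+1)\omega(\delta)^m\}$.

(b) If $\omega(\delta)\to0$ as $\delta\to0$, however slowly, then some $m=o(\log n)$ gives $\hat{\mathcal E}\le C_\pi T^{5/2}\sqrt\ell\,n^{-1/2+o(1)}$ in both designs. The $o(1)$ term depends only on $\omega$ and $\kappa$.

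(c) In the mild case, $\hat{\mathcal E}\lesssim C_\pi T^2\Delta\,n^{2e^{-m/c_\theta}}$ for every $m$.

The two terms of $c_\theta$ come from two parts of the window. In the first part, each correction of bounded norm reduces the size of a pulse from $\varepsilon$ to about $\varepsilon^{q_1}$. In the second part, each proxy reading reduces the bound that we can *verify* for that size from $\varepsilon$ to about $\varepsilon^{q_2}$. The lower bounds show that no estimator can shorten the total.

**2. Main results: minimax rates.** Let $\mathfrak R_{\rm B}$ and $\mathfrak R_{\rm I}$ be the minimax errors in the two designs. Each is the infimum of all $r$ for which some estimator is within $r$ of $\mathcal V(\pi)$ with probability at least $3/4$, in every model that satisfies Assumption 1 with $C_\pi=2$ and Assumption 2.

The upper bounds hold for every action set and target policy. The lower bounds already hold when $\mathcal A=\{0,1\}$, the target always plays 1, and $p\pi_t^0(1\mid\cdot)=1/\kappa<1$. This includes $p=1$. They require only that $\mathcal H$ contain a non-constant function and that $L$ exceed a constant depending on $\mathcal H$ and on $\theta$ or $\gamma$.

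**Theorem 6.2 (Mild case).** Let $k_n=c_\theta\log\log n$. For all sufficiently large $n$, uniformly over $1\le k<T$,
$$n^{-\frac12+\frac1{16}e^{-k/c_\theta}}\ \lesssim\ \mathfrak R_{\rm B}\ \lesssim\ T^{5/2}\sqrt{\log T}\;n^{-\frac12+4e^{-k/c_\theta}},\tag{4}$$
$$\sqrt{\kappa^{\min(T,k_n)}/n}\ \lesssim\ \mathfrak R_{\rm I}\ \lesssim\ T^2\sqrt{\log T}\,\sqrt{\kappa^{\min(T,k_n)}/n}.\tag{5}$$
The lower bound in (4) holds for every adaptive design that never overrides more than $k$ consecutive actions.

Blocks of length $\lceil k_n\rceil$ thus give error $O(T^{5/2}\sqrt{\log T/n})$. If $k\le k_n-x$, then $\sqrt n\,\mathfrak R_{\rm B}\gtrsim\exp(e^{x/c_\theta}/16)$, so the loss is doubly exponential in the shortfall. To reach a fixed exponent $1/2-\varepsilon$ over long horizons, a length of $c_\theta\log(1/\varepsilon)+O(1)$ is necessary and sufficient.

Under independent randomization, (5) shows that the curse of horizon is real up to time $k_n$ and then stops.

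**Theorem 6.3 (Severe case).** Let $k_n=\log n/(2\gamma\log\log n)$, and suppose that $\log n\le T\le e^{o(k_n)}$. If $k/k_n\to\varrho\in(0,\infty)$, then
$$\mathfrak R_{\rm B}=n^{-\min(\varrho,1)/2+o(1)},\qquad \mathfrak R_{\rm I}=n^{-1/2}\kappa^{(1/2+o(1))k_n}.$$
The lower bound for blocks again holds for adaptive designs.

The same thresholds occur in standard state-space models.

**Corollary 6.2.** Take the minimax errors over the smooth model, with $H\ge2$ and a fixed noise law.

(a) For Gaussian noise, Theorem 6.3 holds with $k_n=\log n/(s\log\log n)$.

(b) Suppose that $|\hat\xi_j|\asymp(1+|j|)^{-\beta}$ with $\beta>s$. The upper bounds of Theorem 6.2 hold with $\theta=s/(\alpha+\beta)$, and its lower bounds hold with $\theta=s/\beta$. The critical length is thus of order $\log\log n$.

The lower bounds hold even if the noise law is known.

**3. Policy optimization.** Suppose that $S_t$ takes values in a finite set $\mathcal S$. Let policies depend on $S_t$ and on the history $\mathsf h=(S_i,A_i)_{i<t}$. For $\sigma=(o,a)\in\mathcal S\times\mathcal A$, define
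$$K_t^\sigma g(x)=1\{S(x)=o\}\int g\,dP_t(\cdot\mid x,a).$$
Let $w_t(\mathsf h)$ be the $\mu_t$-density of $\Pr^\pi(\mathsf h,X_t\in\cdot)$, and put $C_\pi=\max_t\sum_{\mathsf h}\|w_t(\mathsf h)\|$.

**Theorem 6.4.** Consider Design I with $p\pi^0_t\ge1/\kappa$. Suppose that every $K_t^\sigma$ satisfies (1) with a mild modulus. There is a data-dependent policy $\hat\pi$ such that, with probability at least $1-\zeta$, every history-dependent $\pi$ satisfies
$$\mathcal V(\pi)-\mathcal V(\hat\pi)\le C\,C_\pi T^2(\log n)^{C}\sqrt{\ell/n}.$$
Here $n\ge3$, and $C$ depends only on $\theta,L,\kappa,|\mathcal S|$ and $|\mathcal A|$.

In the smooth model with polynomially decaying $\hat\xi_j$, the proof of Proposition 3.1(b) verifies the hypothesis and gives $C_\pi\le H$ for all policies.

## 7 Discussion

Ill-posedness determines how long an intervention must be. Beyond that length it no longer affects the exponent of the rate. The results also bear on experimental design: in the mild case, one short block attains $n^{-1/2}$, whereas independent randomization loses a power of $\log n$.

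We do not improve any rate for purely observational data. Assumption 2 relies on process noise, so it does not cover a static continuous confounder seen through an ill-posed proxy. The estimator needs a valid modulus, and the procedure in Theorem 6.4 is not computationally efficient. The optimal power of $T$, the exact exponent for each fixed $k$, and the exact constant in Corollary 6.2(b) remain open.

## References

Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.

Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning. *Operations Research*.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.

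Imbens, G., Kallus, N., Mao, X. and Wang, Y. (2025). Long-term causal inference under persistent confounding via data combination. *JRSS B*.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

Miao, R., Qi, Z. and Zhang, X. (2022). Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. *NeurIPS*.

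Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation*.

Tennenholtz, G., Shalit, U. and Mannor, S. (2020). Off-policy evaluation in partially observable environments. *AAAI*.

Tran, A., Bibaut, A. and Kallus, N. (2024). Inferring the long-term causal effects of long-term treatments from short-term experiments. *ICML*.

Uehara, M. et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*.

Wang, Y.-S., Matni, N. and Doyle, J. (2019). A system-level approach to controller synthesis. *IEEE Transactions on Automatic Control*.

Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*.

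Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*.

Zhu, Y. and Lu, Y. (2026). A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191.

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Proposition 4.1

Let $\bar V_t=\mathbb E^\pi[\sum_{t'>t}R_{t'}\mid X_t=\cdot\,]$. Then $\|\bar V_t\|\le T$, $\bar V_T=0$ and $\bar V_t=K_t(r_{t+1}+\bar V_{t+1})$. For $1\le j\le m$ this gives
$$\langle x_{t,j-1},\bar V_{t+j-1}\rangle=\langle\bar x_{t,j},r_{t+j}\rangle+\langle x_{t,j}-B_{t+j}f_{t,j},\bar V_{t+j}\rangle.$$
Summing over $j$ yields
$$\sum_{j=0}^m\langle B_{t+j}f_{t,j},\bar V_{t+j}\rangle=\sum_{j=1}^m\langle\bar x_{t,j},r_{t+j}\rangle+\langle x_{t,m},\bar V_{t+m}\rangle.$$
Now sum over $t$. The left side becomes $\langle1,\bar V_1\rangle+\sum_t\langle B_td_t,\bar V_t\rangle$. Since $\mathcal V(\pi)=\mathbb E[\rho_{11}R_1]+\langle1,\bar V_1\rangle$, equation (2) gives
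$$\mathcal V(\pi)-\mathcal V(f)=\sum_t\big\{\langle x_{t,m},\bar V_{t+m}\rangle-\langle B_td_t,\bar V_t\rangle\big\}.$$
The absolute value of the right side is at most $T\sum_t(\|x_{t,m}\|+\|d_t\|)$. By inequality (11) of Lemma B.1,
$$\|x_{t,j}\|\le\omega(\delta'_j)\|x_{t,j-1}\|+\|y_{t,j}\|/\delta'_j+\|f_{t,j}\|.$$
Iterating from $\|x_{t,0}\|\le\|f_{t,0}\|$ completes the proof. ∎

### A.2 Proof of Theorem 4.1

We first construct pulses with no limit on the lag $j$, by induction on the time $t'$. Start with $f_{1,0}=\mathbf 1$, so that $x_{1,0}=w_1$. Note that $C_\pi\ge1$.

Let $t'\ge2$. For each $t<t'$, put $j=t'-t$. By (10) we can choose $f_{t,j}$ such that
$$\|x_{t,j}\|\le\omega(\delta_j)\|x_{t,j-1}\|,\qquad \|f_{t,j}\|\le\delta_j^{-1}\omega(\delta_j)\|x_{t,j-1}\|.$$
Start a new pulse with $f_{t',0}=-\sum_{t<t'}f_{t,t'-t}$. The corrections made at time $t'$ then sum to zero, so by induction
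$$\sum_{t\le t'}x_{t,t'-t}=F_{t'-1}w_{t'-1}=w_{t'}.$$
If $\|x_{t,0}\|\le2C_\pi$ for all $t<t'$, it follows that
$$\|x_{t',0}\|\le C_\pi+2C_\pi\sum_{j\ge1}3^{-j}=2C_\pi.$$
This bound therefore holds at all times.

Consequently, for $j\ge1$, both $\|f_{t,j}\|$ and $\|x_{t,j}\|$ are at most $2C_\pi u_j$. This gives $\|f_{t,0}\|\le2C_\pi u_0$ and
$$\|y_{t,j}\|\le\|\bar x_{t,j}\|\le\|x_{t,j}\|+\|f_{t,j}\|\le4C_\pi u_j.$$
Finally, discard the entries with $j>m$. This leaves $y_{t,j}$ unchanged for $j\le m$, and it creates net corrections of norm at most $2C_\pi\sum_{l>m}u_l$. ∎

### A.3 Proof of Theorem 6.1

We estimate at most $T^2$ moments: the $G_{ij}$, the $g_{ij}$ and $\mathbb E[\rho_{11}R_1]$. Each is the mean of a variable in a Hilbert space, using the Hilbert–Schmidt norm for $G_{ij}$. The norm of that variable is at most $\rho_{ij}\le M$, and its second moment is at most $M$. By Lemma B.2 and a union bound, all errors are at most $\Delta$ with probability at least $1-\zeta$.

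On this event, every array satisfies
$$\|\hat y_{t,j}-y_{t,j}\|\le\Delta\sum_i\|f_{t,i}\|,\qquad |\hat{\mathcal V}(f)-\mathcal V(f)|\le\Delta+T\Delta\sum_{t,i}\|f_{t,i}\|.$$
Proposition 4.1 now gives $|\hat{\mathcal V}(f)-\mathcal V(\pi)|\le\hat{\mathcal E}(f)$ simultaneously for all $f$.

For (3), evaluate $\hat{\mathcal E}$ at the array of Theorem 4.1. That array has $\sum_i\|f_{t,i}\|\le4C_\pi u_0$. Since $b_j\le z_j$ for $j\ge1$,
$$\hat{\mathcal E}\le\Delta+C_\pi T^2\Big\{2\sum_{j>m}u_j+2u_0b_0+6\sum_{j=1}^mu_jz_j+8u_0\bar z\Delta\Big\}.$$
This implies (3). ∎

### A.4 Proof of Corollary 6.1 and of the minimax upper bounds

**(a)** Take all thresholds equal to $\delta$. Then $u_0,\bar z\lesssim1/\delta$, $b_0=\omega(\delta)^m$ and $u_jz_j=\omega(\delta)^m/\delta^2$. Also $\sum_{j>m}u_j\le\omega(\delta)^m/\delta$. Substitute these into (3).

**(b)** Apply (a) with $\delta=1/\log n$ and the smallest $m$ for which $\omega(\delta)^m\le n^{-1/2}$. Then $m=o(\log n)$ and $\kappa^m=n^{o(1)}$.

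**(c)** We use the identities
$$\theta\sum_{l=1}^jq_1^l=q_1^j-1,\qquad \theta\sum_{l=0}^{j-1}q_2^l=q_2^j-1.\tag{6}$$
Put $Q=e^{m/c_\theta}$, $m_1=\lceil m/(c_\theta\log q_1)\rceil$ and $m_2=m-m_1\ge0$. Then $q_1^{m_1}\ge Q$ and $q_2^{m_2}\ge Q/2$.

Let $D=(\log n)/Q$, $\delta_*=(3L)^{-1/\theta}$ and $\Lambda=e^D/\delta_*$. Note that $\omega(\delta_*e^{-x})=e^{-\theta x}/3$. Choose
$$(\delta_j,\delta_j')=\begin{cases}\big(\delta_*e^{-Dq_1^j},\ \delta_*\big),&1\le j\le m_1,\\[2pt] \big(\delta_*,\ \delta_*e^{-Dq_2^{m-j}}\big),&m_1<j\le m,\end{cases}$$
and $\delta_j=\delta_*$ for $j>m$.

By (6), for $1\le j\le m_1$,
$$u_j=3^{-j}\Lambda,\qquad z_j=3^{j-m}\Lambda e^{-Dq_2^{m_2}}\le3^{j-m}\Lambda n^{-1/2}.$$
For $j>m_1$,
$$u_j=3^{-j}\Lambda e^{-Dq_1^{m_1}}\le3^{-j}\Lambda n^{-1/2},\qquad z_j=3^{j-m}\Lambda\quad(j\le m).$$
Likewise $b_0\le\Lambda n^{-1/2}$. Since $\Delta\ge n^{-1/2}$, the expression in braces in (3) is $O(\Lambda^2\Delta)$. Finally, $\Lambda^2=\delta_*^{-2}n^{2/Q}$. ∎

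**Upper bounds in Theorem 6.2.** Take $\zeta=1/4$. For (4), apply (c) with $m=k-1$ and use $e^{1/c_\theta}\le q_2\le2$. For (5) with $T>k_n$, apply (c) with $m=\lceil k_n\rceil$. If $T\le k_n$, the unbiased estimator $\sum_t\mathbb E_n[\rho_{1t}R_t]$ has standard deviation at most $T\sqrt{\kappa^T/n}$.

**Upper bounds in Theorem 6.3.** Apply (a) with $\delta=\exp\{-\log n/(\log\log n)^2\}$. Then
$$\delta^{-2}=e^{o(k_n)},\qquad \log(1/\omega(\delta))=(1+o(1))\gamma\log\log n.$$
In Design B this gives $\omega(\delta)^{k-1}=n^{-\varrho/2+o(1)}$. In Design I, take the smallest $m$ with $\omega(\delta)^m\le n^{-1/2}$, which is $(1+o(1))k_n$.

The upper bounds in Corollary 6.2 follow in the same way from Proposition 3.1(b).

### A.5 Proof of the minimax lower bounds

**Step 1. Two models.** Fix integers $0\le N_1<N\le T$ and positive numbers $\delta_1,\dots,\delta_N$ with sum at most $1/2$. These are unrelated to the thresholds above.

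We need functions $|\varphi_t|\le1$ that have mean zero and second moment $\nu\in\{1/2,1\}$ under the uniform law of the state. Under that law they must also satisfy
$$|\mathbb E[\varphi_t\mid W_t]|\le\delta_t,\qquad \mathbb E[\varphi_t^2\mid W_t]\le\nu(1+\delta_t).\tag{7}$$
Step 2 provides them.

Given amplitudes $0<\eta_t\le1/8$, put $A_0=1$ and $\varphi_0=1$. For $t\le N$, let $X_t$ have conditional density
$$1+A_{t-1}\,\frac{\eta_t}{\nu}\,\varphi_{t-1}(X_{t-1})\,\varphi_t(\cdot)$$
with respect to the uniform law. Later states are uniform and independent, and $S_t$ is constant. The only nonzero reward is $R_N\in\{\pm1\}$, with conditional mean $A_N\varphi_N(X_N)/4$. The behavior policy plays 0.

Call this model $P_+$. Obtain $P_-$ by reversing the sign of $\eta_{N_1+1}$. The two policy values are $\pm\epsilon/4$, where $\epsilon=\prod_{t=1}^N\eta_t$.

**Step 2. The models belong to the class.** Let $\omega_0(\delta)$ be $\delta^\theta$ or $\log^{-\gamma}(e/\delta)$. We show that all amplitudes $\eta_t\le c_0\omega_0(\delta_t)$ are allowed, for a constant $c_0\le1/8$. All state densities lie in $[3/4,5/4]$, so Assumption 1 holds with $C_\pi=2$.

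*Theorems 6.2 and 6.3.* Take states $\pm1$ and $\varphi_t(x)=\varphi(x)=x$, so that $\nu=1$. Since $\mathcal H$ contains the constants and a non-constant function, there are $f_0\in\mathcal H$ and points $\mathsf w_\pm$ with $f_0(\mathsf w_\pm)=\pm1$. Let $W_t=\mathsf w_\pm$ with probability $(1\pm\delta_tX_t)/2$. Then (7) holds and $B_tf_0=\delta_t\varphi$. For $t>N$, take $\delta_t=1$ and $\eta_t=0$ in this step.

For $\|x\|\le1$, there are $a_0,a_1,a_2\in[-1,1]$ and $a_0',a_1'\in[-3,3]$ such that
$$F_{t-1}x=\frac{a_0+a_1\eta_t\varphi}{1+a_2\eta_t\varphi}=a_0'+a_1'\eta_t\varphi.$$
Take $f=-a_0'\mathbf 1$ if $\delta\ge\delta_t$, and $f=-a_0'\mathbf 1-a_1'\eta_tf_0/\delta_t$ otherwise. Then
$$\|F_{t-1}x+B_tf\|+\delta\|f\|\lesssim\delta+\eta_t\min(1,\delta/\delta_t)\lesssim\omega_0(\delta).$$
The last step holds because $\omega_0$ is increasing and $\omega_0(\delta)/\delta$ is decreasing up to a constant factor. By Lemma B.1, Assumption 2 holds once $L$ exceeds a constant.

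*Corollary 6.2.* Take $\varphi_t(x)=\cos(2\pi J_tx_1)$, so that $\nu=1/2$. When $X_t$ is uniform, $W_t$ is independent of $\xi_t$. Hence (7) holds if the noise coefficients at frequencies $J_t$ and $2J_t$ in the first coordinate have modulus at most $\delta_t$.

This is achieved with $J_t\asymp\delta_t^{-1/\beta}$ under polynomial decay, and with $J_t\asymp\log^{1/2}(e/\delta_t)$ under Gaussian noise. The Hölder bound holds if $\eta_t\le cJ_t^{-s}$ for a small constant $c$. This proves the claim with $\theta=s/\beta$ or $\gamma=s/2$, respectively.

**Step 3. The likelihood ratio.** Fix the action sequence. Factors due to an action rule that uses only observed data cancel from likelihood ratios.

Let $P_0$ be the model with $\eta_{N_1+1}=0$. Under $P_0$, the parts of the trajectory up to and after time $N_1$ are independent. On the observed data, therefore,
$$\frac{dP_\pm}{dP_0}=1\pm\Xi,\qquad \Xi=A_{N_1}\frac{\eta_{N_1+1}}\nu\,\psi_{N_1}\psi'_{N_1+1}.$$
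Here $\psi_t=\mathbb E[\varphi_t(X_t)\mid W_1,\dots,W_t]$, with $\psi_0=1$. The variable $\psi_t'$ is the posterior mean of $\varphi_t(X_t)$ given $W_t,\dots,W_N,R_N$, when $X_t$ starts uniform.

A prior density $1+\sigma\varphi_t$ with $|\sigma|\le1$ gives the posterior mean
$$\frac{\mathbb E[\varphi_t\mid W_t]+\sigma\mathbb E[\varphi_t^2\mid W_t]}{1+\sigma\mathbb E[\varphi_t\mid W_t]},$$
where the expectations are under the uniform law. By (7), its absolute value is at most $\frac{1+\delta_t}{1-\delta_t}(\delta_t+\nu|\sigma|)$.

For $\psi_t$, this applies with $\sigma=A_{t-1}\eta_t\psi_{t-1}/\nu$. For $\psi_t'$, the likelihood of the later observations is proportional to $1+\sigma\varphi_t$. Here $\sigma=A_t\eta_{t+1}\psi'_{t+1}/\nu$ if $t<N$, and $\sigma=A_NR_N/4$ if $t=N$.

The product of the factors $(1+\delta_t)/(1-\delta_t)$ is bounded by an absolute constant. Unroll both recursions, now with the convention $\delta_0=\delta_{N+1}=\eta_{N+1}=1$. This gives
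$$|\Xi|\lesssim\sum_{0\le i\le N_1<j\le N+1}\delta_i\delta_j\prod_{t=i+1}^j\eta_tA_{t-1}=\epsilon\sum_{0\le i\le N_1<j\le N+1}\lambda_i\lambda_j\,A_i\cdots A_{j-1},\tag{8}$$
where $\lambda_0=\lambda_{N+1}=1$ and
$$\lambda_i=\frac{\delta_i}{\eta_1\cdots\eta_i}\quad(1\le i\le N_1),\qquad \lambda_j=\frac{\delta_j}{\eta_{j+1}\cdots\eta_N}\quad(N_1<j\le N).$$
No $\lambda$ involves $\eta_{N_1+1}$. We may therefore decrease $\epsilon$ freely by decreasing that amplitude.

Since $|\Xi|\le1/4$, one trajectory has Kullback–Leibler divergence at most $\mathbb E_-[4\Xi^2/(1-\Xi)^2]\le8\,\mathbb E_-\Xi^2$. Suppose that the divergence for the whole sample is at most $1/8$. Pinsker's inequality then bounds the total variation distance by $1/4$, so the minimax error is at least $\epsilon/4$.

**Step 4. The mild case.** For Design B, put $\kappa=1$ in this step. Define
$$N_1=\Big\lfloor\frac N{c_\theta\log q_1}\Big\rfloor,\qquad Q=e^{N/c_\theta},\qquad D=\frac{\log n}{8Q},\qquad \delta^\circ=(2\kappa/c_0)^{1/\theta}.$$
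Choose
$$\delta_t=\begin{cases}\delta^\circ e^{-Dq_1^t},&1\le t\le N_1,\\ \delta^\circ e^{-Dq_2^{N-t}},&N_1<t\le N,\end{cases}\qquad \eta_t=c_0\delta_t^\theta.$$
There is a constant $D_0$, independent of $N$, such that $\sum_{t=1}^N\delta_t\le1/2$ whenever $D\ge D_0$. Assume this for now. By (6),
$$\lambda_i=\delta^\circ e^{-D}(2\kappa)^{-i}\quad(1\le i\le N_1),\qquad \lambda_j=\delta^\circ e^{-D}(2\kappa)^{-(N-j)}\quad(N_1<j\le N).\tag{9}$$
Moreover $q_1^{N_1}\le Q$ and $q_2^{N-N_1}\le2Q$. Hence
$$\prod_{t=1}^N\eta_t=(2\kappa)^Ne^{-D(q_1^{N_1}+q_2^{N-N_1}-2)}\ge\kappa^Nn^{-3/8}.$$
Every $\epsilon\le\kappa^Nn^{-3/8}$ is therefore available.

*Design B.* Take $N=k+1$. At most $k$ consecutive actions are overridden, so $A_1\cdots A_N=0$. The term $(i,j)=(0,N+1)$ in (8) thus vanishes. By (9), the remaining terms give $|\Xi|\lesssim\epsilon e^{-D}$.

This bound is pointwise. By the chain rule, the total divergence is $O(n\epsilon^2e^{-2D})$, even for adaptive designs. Take $\epsilon=c\,e^Dn^{-1/2}\le n^{-3/8}$ with $c$ small. Since $Q\le2e^{k/c_\theta}$, this proves the lower bound in (4).

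If $D<D_0$, the claimed lower bound is $O(n^{-1/2})$. It then follows from two models with independent uniform states and $R_1\in\{\pm1\}$ of mean $\pm cn^{-1/2}$.

*Design I.* Take $N=\min\{T,\lfloor c_\theta\log(\log n/(8D_0))\rfloor\}$. Then $D\ge D_0$ and $N\ge\min(T,k_n)-O(1)$. The actions $A_1,\dots,A_N$ are independent Bernoulli$(1/\kappa)$ variables, so
$$\|A_i\cdots A_{j-1}\|_{L^2}\le\kappa^{-(j-i-1)/2}=\kappa^{-N/2}\kappa^{i/2}\kappa^{(N+1-j)/2}.$$
By (8), (9) and Minkowski's inequality, $\|\Xi\|_{L^2}\lesssim\epsilon\kappa^{-N/2}$. Taking $\epsilon=c\,\kappa^{N/2}n^{-1/2}$ proves the lower bound in (5).

**Step 5. The severe case.** Take $N_1=0$, $\delta_t=1/n$ and $\eta_t=\eta=c_0\log^{-\gamma}(en)$. For $N\le\log n$, the first bound in (8) gives
$$|\Xi|\lesssim\epsilon A_1\cdots A_N+N/n.$$
The second term contributes $O(N^2/n)=o(1)$ to the total divergence.

In Design B, take $N=k+1$. The first term vanishes, and $\epsilon=\eta^{k+1}=n^{-\varrho/2+o(1)}$. Combining this with the $n^{-1/2}$ bound of Step 4 gives the claim.

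In Design I, take the largest $N$ with $\eta^N\ge\kappa^{N/2}n^{-1/2}$. Then $N=(1+o(1))k_n$. Decreasing $\epsilon$ to $c\,\kappa^{N/2}n^{-1/2}$ completes the proof. ∎

**Remark (Action overlap does not help).** The behavior policy above never plays 1. Theorems 6.2 and 6.3 remain true if it must play each action with probability at least $1/4$ in every state.

To see this, append a fresh hidden fair sign $U_t$ to the state. Multiply the effect of action 1 at time $t$ by $1-2U_t$, and let the behavior policy play 1 with probability $1/2+U_t/4$. The multiplier has mean 1 under an override, and mean 0 given that the behavior policy chose 1. After integrating out $U_t$, the proof applies with $A_tZ_t$ in place of $A_t$. Only the constants in Step 2 change.

### A.6 Proof of Theorem 6.4

Fix $\pi$. At time $t$, replace $L^2(\mu_t)$ and $\mathcal H$ by spaces of families indexed by histories $\mathsf h$. The norm of a family is the sum of the norms of its coordinates. Let $B_t$ and $B_t^*$ act on each coordinate. For $\sigma=(o,a)$, put
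$$(F_tx)(\mathsf h,\sigma)=\pi_t(a\mid\mathsf h,o)\,(K_t^\sigma)^*x(\mathsf h).$$
The functions $r_t$ and $\bar V_t$ now depend on $\mathsf h$, and pairings are summed over $\mathsf h$.

As before, $B_t$ and $B_t^*$ have norm at most 1, and
$$w_{t+1}=F_tw_t,\qquad \langle x,\bar V_t\rangle=\langle F_tx,r_{t+1}+\bar V_{t+1}\rangle,\qquad |\langle x,\bar V_t\rangle|\le T\|x\|.$$
Apply Lemma B.1 to each coordinate and use $\sum_\sigma\pi_t(a\mid\mathsf h,o)=|\mathcal S|$. This gives (11), and the two inequalities used to choose $f_{t,j}$ in A.2, with $|\mathcal S|\omega$ in place of $\omega$. These are the only properties used in A.1 and A.2.

It remains to estimate the moments. For a word $(\sigma_i,\sigma_{i+1},\dots)$ of length at most $m+1$, define moments as in Section 4 with the weight
$$\prod_t\frac{Z_t\,1\{(S_t,A_t)=\sigma_t\}}{p\,\pi_t^0(A_t\mid S_t)}.$$
The word ends at time $j-1$ for $G_{ij}$, and at time $j$ for the reward moments. These weights are at most $\kappa^{m+1}$, have mean at most 1, and do not depend on $\pi$.

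There are at most $T^2(|\mathcal S||\mathcal A|)^{m+1}$ such moments, and Lemma B.2 controls all of them on one event. The moment operators for $\pi$ are assembled from them with coefficients $\prod_t\pi_t$. For each initial history, these coefficients sum to at most $|\mathcal S|^{m+1}$.

Thus A.3 and A.4(c) hold simultaneously for all $\pi$, after increasing $\ell$ by $(m+1)\log(|\mathcal S||\mathcal A|)$ and multiplying $\Delta$ by $|\mathcal S|^{m+1}$. With $m=\lceil c_\theta\log\log n\rceil$, these changes cost a power of $\log n$.

Choose $\hat\pi$ to maximize $\hat{\mathcal V}_\pi-\hat{\mathcal E}_\pi$ to within $n^{-1/2}$. Then $\mathcal V(\pi)-\mathcal V(\hat\pi)\le2\hat{\mathcal E}_\pi+n^{-1/2}$ for every $\pi$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** Let $K_t$ be bounded, fix $\delta$, and write $B=B_{t+1}$. Inequality (1) holds if and only if, for every $x\in L^2(\mu_t)$, there is $f\in\mathcal H$ with
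$$\|F_tx+Bf\|^2+\delta^2\|f\|^2\le\omega(\delta)^2\|x\|^2.\tag{10}$$
In that case, every $x$ also satisfies
$$\|F_tx\|\le\omega(\delta)\|x\|+\delta^{-1}\|B^*F_tx\|.\tag{11}$$

*Proof.* Let $\Gamma=I+\delta^{-2}BB^*$. Inequality (1) says that $\|K_t\Gamma^{-1/2}\|\le\omega(\delta)$, or equivalently $\|\Gamma^{-1/2}F_t\|\le\omega(\delta)$.

Put $h=\Gamma^{-1}F_tx$ and $f=-\delta^{-2}B^*h$. Then $F_tx+Bf=h$, and
$$\|h\|^2+\delta^2\|f\|^2=\langle h,\Gamma h\rangle=\|\Gamma^{-1/2}F_tx\|^2.$$
This proves (10). Moreover, $F_tx=h+\delta^{-2}\Gamma^{-1}B(B^*F_tx)$, and
$$\|\Gamma^{-1}B\|\le\sup_{v\ge0}\frac{v}{1+v^2/\delta^2}=\frac\delta2.$$
This proves (11).

Conversely, $\langle x,K_tg\rangle=\langle F_tx+Bf,g\rangle-\langle f,B^*g\rangle$. So (10) and the Cauchy–Schwarz inequality give (1). ∎

**Lemma B.2 (Smale and Zhou, 2007, Lemma 2).** Let $Y$ take values in a separable Hilbert space, with $\|Y\|\le M$ and $\mathbb E\|Y\|^2\le\sigma^2$. For $n$ independent copies, with probability at least $1-\zeta$,
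$$\|\mathbb E_nY-\mathbb EY\|\le\frac{2M\log(2/\zeta)}n+\sqrt{\frac{2\sigma^2\log(2/\zeta)}n}.$$

**Proof of Proposition 3.1.** (a) Since $B_{t+1}B_{t+1}^*$ is injective, the contractions $\Gamma^{-1/2}$ tend strongly to zero as $\delta\to0$. Since $F_t$ is compact, $\|\Gamma^{-1/2}F_t\|\to0$. Take $\omega(\delta)$ to be the maximum of these norms over $t$.

(b) For $t\ge2$, the density of $X_t$ under any policy is a mixture of transition densities, so its $C^s$ norm is at most $H$. Hence $w_t\le H^2$. Since $w_t$ has mean 1, $\|w_t\|^2\le H^2$.

Let $\|x\|\le1$. The function $F_tx$ is a signed mixture of transition densities, with total absolute weight at most 1, divided by the density of $\mu_{t+1}$. The denominator is at least $1/H$, so $\|F_tx\|_{C^s}\lesssim1$. By Jackson's approximation theorem, the squared Fourier coefficients of $F_tx$ at frequencies $|j|>J$ sum to $O(J^{-2s})$ for $J\ge1$.

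The operator $B_{t+1}$ is a Fourier multiplier with moduli $|\hat\xi_j|$. Let $f$ be the trigonometric polynomial for which $B_{t+1}f$ cancels the frequencies $|j|\le J$ of $F_tx$. Then $\|F_tx+B_{t+1}f\|\lesssim J^{-s}$.

Under polynomial decay, summing over dyadic blocks gives $\|f\|\lesssim J^{\alpha+\beta-s}$, and we take $J=\delta^{-1/(\alpha+\beta)}$. Under Gaussian noise, $\|f\|\lesssim e^{CJ^2}$ for a constant $C$, and we take $J^2=\max\{1,\log(e/\delta)/(2C)\}$. In both cases (10) holds with the stated modulus. ∎
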